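\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\oc}{\overline{c}_0}
\newcommand{\oL}{\overline{L}}
\newcommand{\uB}{\underline{\mathcal{B}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Sharp Convergence Guarantees for Newton's Method\\ in Global Free Flight Trajectory Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free flight trajectories can be optimized by refining a shortest path in a graph with Newton's method. Bornd\"orfer, Danecker, and Weiser proved linear convergence near a nondegenerate global minimizer, provided that the iterates stay close to it. We remove this proviso and their restrictions on wind speed and heading, prove quadratic convergence, and determine the order of the convergence radius. We then dispense with the assumptions of nondegeneracy and closeness. For every $C^4$ wind field slower than the aircraft, and all destinations outside a set of area $O(\eps)$, Newton's method converges quadratically to the global minimizer from a polygonal sample of every $\eps$-optimal route. For $C^3$ wind fields the area is $O(\eps^{2/3})$. Both exponents are optimal.
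\end{abstract}

\section{Introduction}

In a Free Flight airspace an aircraft is not tied to a network of airways. At fixed altitude and airspeed, finding its fastest route through a given wind field is Zermelo's navigation problem~\cite{Zermelo}. The problem can have several local minimizers, since adverse winds can be passed on either side.

Bornd\"orfer, Danecker, and Weiser~\cite{BDW21,BDW22} approach global optimality in two stages. They search a graph for fast routes and refine these by Newton's method for the Karush--Kuhn--Tucker system (Newton-KKT). In a suitable graph with arcs of length about $\ell$, the shortest path is optimal up to $O(\ell^2)$~\cite{BDWerror}. For the second stage they prove linear convergence in an $L^2$-type norm near a global minimizer~\cite[Theorem~15]{BDWnewton}. That theorem assumes that
\begin{enumerate}
\item[(a)] all iterates remain in a small $L^\infty$-type neighborhood of the minimizer,
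\item[(b)] the optimal route always advances in one fixed direction,
\item[(c)] the wind speed is at most $1/\sqrt5$ of the airspeed (through the bounds it uses),
\item[(d)] a second order sufficient condition holds, and
\item[(e)] the starting point is close to the unknown minimizer.
\end{enumerate}
Experiments indicate that the true domain of convergence is much larger than the proven one~\cite{BDW23}.

For other classes of optimal control problems, quadratic convergence in $L^\infty$ without an assumption like~(a) is known; see Alt and Malanowski~\cite{AM}, Dontchev, Hager, and Veliov~\cite{DHV}, and the recent radius estimates of Feng and Zhang~\cite{FZ}. These results retain (d) and~(e). They give a ball whose radius depends on an unknown coercivity constant, whereas the graph search delivers only a route with a small excess flight time. The obstruction to passing from one to the other is the cut locus of the origin, which is a null set~\cite{Pignotti}. For an eikonal solver, Bornd\"orfer, Jocas, and Weiser~\cite{BJW} exclude a region around the cut locus. Its width depends on a bound for the Hessian of the value function, after nearly conjugate points have been removed. We know of no earlier a priori bound on the set of destinations for which Newton refinement can miss the global optimum.

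We prove the following for the unmodified iteration of~\cite{BDWnewton}.

\emph{Local convergence.} Assumptions (a)--(c) are unnecessary, and the convergence is quadratic (Theorem~\ref{th:local}). The largest ball of convergence has a radius of exact order $j$ for small $j$, where $j$ is the Jacobian of the fan of extremals at the destination (Theorem~\ref{th:ball}). The domain of convergence is much larger than this ball. Only the $L^2$-error has to be $O(j)$, while the $L^\infty$-error may be a constant independent of~$j$. For $C^4$ winds, global optimality stretches the domain to length $\sqrt j$ in the direction in which the flight time is flattest.

\emph{Convergence from nearly optimal routes.} Our main result, Theorem~\ref{th:main}, assumes none of (a)--(e). For all destinations outside a set of area $C\eps$, \emph{every} route whose flight time is within a factor $1+\eps$ of the optimum yields a starting point from which the error after $k$ steps is at most $C2^{-2^k}$. Here $C$ depends only on $C^4$ bounds for the wind. With $C^3$ bounds the area is $C\eps^{2/3}$. In particular, for $C^4$ winds a single shortest path and a single Newton run find the global optimum outside a set of area $O(\ell^2)$. The enumeration of candidate paths in~\cite{BDW22} is not needed for these destinations.

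\emph{Sharpness.} Neither exponent can be improved (Theorem~\ref{th:sharp}).

Three ideas are borrowed. Convergence domains that are elongated along an almost singular direction appear in~\cite{Reddien,DK}. That nonnegativity and a bounded fourth derivative control the third derivative goes back to Fefferman and Phong~\cite{FP}. Lemma~\ref{lem:locate} is a quantitative corner cutting argument in the spirit of Mather~\cite{Mather}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:kkt} discusses optimality conditions and the iteration. Section~\ref{sec:proof} contains the convergence analysis. The examples for sharpness are constructed in the appendix.

\section{The Free Flight Trajectory Optimization Problem}\label{sec:problem}

\subsection{Notation}

Variables used as subscripts denote partial derivatives. We write $|\cdot|$ for the Euclidean norm, $e(\alpha)=(\cos\alpha,\sin\alpha)^T$, and $p^\perp$ for $p$ rotated by $\pi/2$. We choose coordinates and units such that the airspeed is $1$, the origin is $x_O=0$, and the destination $x_D$ lies in the annulus
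\[
A=\{x\in\R^2:\tfrac12\le|x|\le1\}.
\]
Newton's method is invariant under such changes of units.

\begin{definition}
Fix $\oc<1$ and $M>0$. For $m\in\{3,4\}$, let $\W^m$ be the set of wind fields $w\in C^m(\R^2,\R^2)$ with $|w|\le\oc$ whose derivatives of orders $1,\dots,m$ are bounded by $M$.
\end{definition}

Throughout, $w\in\W^m$. Global bounds are no restriction: any $C^m$ field with $|w|<1$ can be cut off outside a large disc without affecting the fast routes. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, may change from line to line. \emph{They depend only on $\oc$ and $M$.} A hypothesis such as $j\le c$ means that $j$ is below a sufficiently small constant of this kind.

\subsection{Problem Statement}

The flight time along a Lipschitz curve $\xi$ is
\[
T(\xi)=\int f(\xi,\xi_\tau)\,d\tau,\qquad
f(x,p)=\frac{-p^Tw+\sqrt{(p^Tw)^2+(1-|w|^2)|p|^2}}{1-|w|^2},\quad w=w(x).
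\]
It does not depend on the parametrization. For $p\neq0$, the ground velocity $p/f$ satisfies $|p/f-w|=1$. Let
\[
X=\{\xi\in W^{1,\infty}((0,1),\R^2):\xi(0)=0,\ \xi(1)=x_D\}.
\]
Following~\cite{BDWnewton}, we fix the parametrization by a constraint and consider
\begin{equation}\label{eq:problem}
\min_{z=(L,\xi)\in(0,\infty)\times X}T(\xi)\qquad\text{subject to}\qquad h(z):=|\xi_\tau|^2-L^2=0\ \text{ a.e.}
\end{equation}
Let $d(x)$ be the infimum of the flight times from $0$ to $x$. It is a Lipschitz function of $x$.

\begin{definition}
Let $0\le\eps\le1$. An \emph{$\eps$-optimal route} is a curve $\xi\in X$, parametrized with constant speed, such that $T(\xi)\le(1+\eps)\,d(x_D)$.
\end{definition}

Since $|p|/(1+\oc)\le f(x,p)\le|p|/(1-\oc)$, optimal routes have length at most $\oL:=(1+\oc)/(1-\oc)$, and $\eps$-optimal routes have length in $[\frac12,2\oL]$.

We record some properties of $f$. For $|p|$ in a fixed compact subset of $(0,\infty)$, its derivatives of order at most $m$ in $x$ and of any fixed order in $p$ are bounded by $C$. Up to a term linear in $p$, we have $f=\sqrt{p^TQ(x)p}$ with $cI\le Q\le CI$. Hence, for unit vectors $e,\tilde e$,
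\begin{equation}\label{eq:convex}
f_{pp}(x,e)=\omega(x,e)\,e^\perp(e^\perp)^T\ \text{ with }\ \omega\ge c,\qquad
|f_p(x,e)-f_p(x,\tilde e)|\ge c\,|e-\tilde e|.
\end{equation}
Finally, for $\frac14\le|p|\le4\oL$ and all $u,v\in\R^2$,
\begin{equation}\label{eq:semiconcave}
f(x+u,p+v)\le f(x,p)+f_x(x,p)^Tu+f_p(x,p)^Tv+C(|u|^2+|v|^2).
\end{equation}
This follows from Taylor's theorem if $|v|\le\frac18$, and from the linear growth of $f$ in $p$ otherwise.

\section{Continuous Optimization: Newton-KKT}\label{sec:kkt}

\subsection{Optimality Conditions}

\subsubsection{First Order Conditions}

For a curve with arc length $\sigma$ and unit tangent $e=e(\alpha)$, the Euler--Lagrange equation $\frac{d}{d\sigma}f_p=f_x$ reads $f_{px}e+\omega\alpha_\sigma e^\perp=f_x$. Its tangential component holds by homogeneity. It is therefore equivalent to
\begin{equation}\label{eq:ode}
\gamma_\sigma=e(\alpha),\qquad \alpha_\sigma=\Gamma(\gamma,\alpha):=\omega^{-1}(e^\perp)^T(f_x-f_{px}e).
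\end{equation}
We call the solutions, traversed at any constant speed, \emph{extremals}. Let $(\gamma,\alpha)(\theta,\sigma)$ be the solution with initial value $(0,\theta)$. The function $\Gamma$ is bounded in $C^{m-1}$. So for $|\sigma|\le4\oL$ the derivatives of $(\gamma,\alpha)$ of orders $1,\dots,m-1$ are bounded by $C$, and all solutions of~\eqref{eq:ode} depend $C$-Lipschitz continuously on their initial position and direction. For an extremal $\xi$ on $[0,1]$, integration by parts gives
\begin{equation}\label{eq:firstvar}
T'(\xi)[v]=f_p(\xi(1),\xi_\tau(1))^Tv(1)\qquad\text{for }v\in W^{1,\infty}\text{ with }v(0)=0.
\end{equation}

Every nearly optimal curve is close to some extremal.

\begin{lemma}\label{lem:shadow}
Let $x:[0,S]\to\R^2$ have unit speed, with $x(0)=0$, $\frac12\le S\le4\oL$, and $T(x)\le d(x(S))+\eps$ for some $\eps\ge0$. Then there is a $\theta$ with
\[
\|x_\sigma-\gamma_\sigma(\theta,\cdot)\|_{L^2(0,S)}\le C\sqrt\eps.
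\]
\end{lemma}

\begin{proof}
Put $q(\sigma)=q_0+\int_0^\sigma f_x(x,x_\sigma)$ and $\varrho=f_p(x,x_\sigma)-q$, with $q_0$ chosen such that $\varrho$ has mean zero. For $v\in W^{1,\infty}_0$, \eqref{eq:semiconcave} and Poincar\'e's inequality give
\[
-\eps\le T(x+v)-T(x)\le\int_0^S\varrho^Tv_\sigma\,d\sigma+C\|v_\sigma\|_{L^2}^2.
\]
The choice $v_\sigma=-\varrho/(2C)$ shows $\|\varrho\|_{L^2}^2\le4C\eps$.

Pick $\sigma_0$ with $|x_\sigma(\sigma_0)|=1$ and $|\varrho(\sigma_0)|\le C\sqrt\eps$. Let $y$ be the unit speed extremal that has the position and direction of $x$ at $\sigma_0$, and set $D=|x-y|+|q-f_p(y,y_\sigma)|$. By~\eqref{eq:convex},
\[
|x_\sigma-y_\sigma|\le C|f_p(x,x_\sigma)-f_p(x,y_\sigma)|\le C(D+|\varrho|).
\]
Since $q-f_p(y,y_\sigma)$ has derivative $f_x(x,x_\sigma)-f_x(y,y_\sigma)$, it follows that $|D_\sigma|\le C(D+|\varrho|)$. Also $D(\sigma_0)=|\varrho(\sigma_0)|$. Gronwall's inequality yields $D\le C\sqrt\eps$ on $[0,S]$, and hence $\|x_\sigma-y_\sigma\|_{L^2}\le C\sqrt\eps$. In particular $|y(0)|\le C\sqrt\eps$. Thus $y$ is $C\sqrt\eps$-close in $C^1$ to $\gamma(\theta,\cdot)$, where $e(\theta)=y_\sigma(0)$.
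\end{proof}

Applied to a minimizing sequence, the lemma shows that~\eqref{eq:problem} has a global minimizer. With $\eps=0$, it shows that every global minimizer is an extremal.

\subsubsection{Second Order Conditions}

Let $J=(e^\perp)^T\gamma_\theta=\det(\gamma_\sigma,\gamma_\theta)$ be the Jacobian of the fan of extremals. Let $S(\theta)$ be the largest $\sigma\in[0,2\oL]$ for which $\gamma(\theta,\cdot)|_{[0,\sigma]}$ is a fastest route to its endpoint. Initial parts of fastest routes are fastest routes, and $d$ is continuous. So $\{(\theta,\sigma):0\le\sigma\le S(\theta)\}$ is closed, and $S$ is a Borel function. Part~(ii) of the next lemma is Jacobi's classical condition.

\begin{lemma}\label{lem:jacobi}
For each $\theta$, the function $J=J(\theta,\cdot)$ satisfies
\begin{enumerate}
\item[(i)] $|J|+|J_\sigma|\ge c$ on $[0,2\oL]$,
\item[(ii)] $J>0$ on $(0,S(\theta))$,
\item[(iii)] $J(\sigma')+(\sigma'-\sigma)\le CJ(\sigma)$ whenever $\frac12\le\sigma\le\sigma'\le S(\theta)$.
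\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\gamma_\theta=Ue+Je^\perp$. Linearizing~\eqref{eq:ode} gives $U_\sigma=\Gamma J$, $J_\sigma=\alpha_\theta-\Gamma U$, and $\alpha_{\theta\sigma}=\Gamma_x^T\gamma_\theta+\Gamma_\alpha\alpha_\theta$. Along the extremal, $\frac d{d\sigma}\Gamma=\Gamma_x^Te+\Gamma_\alpha\Gamma$. Therefore
\begin{equation}\label{eq:jacobi}
J_{\sigma\sigma}=\Gamma_\alpha J_\sigma+(\Gamma_x^Te^\perp-\Gamma^2)J.
\end{equation}
The coefficients are bounded, $J(0)=0$, and $J_\sigma(0)=1$. Gronwall's inequality gives the claim.

(ii) Suppose $J(\sigma_0)=0$ with $0<\sigma_0<S(\theta)$. The extremals $\sigma\mapsto\gamma(\theta+s,(1-sU(\sigma_0)/\sigma_0)\sigma)$ have, at $s=0$, a variation field $v$ that vanishes at $0$ and $\sigma_0$. On $[0,\sigma_0]$ we have $T'[v]=0$ at each of them, and hence $T''[v,v]=0$. Extend $v$ by zero to $[0,S(\theta)]$. There $T''$ is positive semidefinite on $W_0^{1,\infty}$, so $T''[v,\cdot]=0$. By the lemma of du Bois-Reymond, $f_{pp}v_\sigma+f_{px}v$ is continuous. But at $\sigma_0$ it has a jump of size $\omega|J_\sigma(\sigma_0)|>0$.

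(iii) By (i) there is a constant $\eta>0$ such that $|J|\le\eta$ implies $|J_\sigma|\ge\eta$. If $J(\sigma)\ge\eta/2$, the claim is trivial. Let $J(\sigma)<\eta/2$. If $J_\sigma(\sigma)$ were positive, then by (ii) the inequalities $0<J<\eta/2$ and $J_\sigma\ge\eta$ would persist backwards on $(0,\sigma)$. This would give $J(\sigma)\ge\eta\sigma\ge\eta/2$. Hence $J_\sigma(\sigma)\le-\eta$. This persists up to $S(\theta)$, and so $J(\sigma')+\eta(\sigma'-\sigma)\le J(\sigma)$.
\end{proof}

From now on, $z^\star=(L^\star,\xi^\star)$ with $\xi^\star(\tau)=\gamma(\theta^\star,L^\star\tau)$ is a global minimizer of~\eqref{eq:problem}. We attach three numbers to it:
\[
j=J(\theta^\star,L^\star),\qquad \delta=S(\theta^\star)-L^\star,\qquad
\kappa=\begin{cases}j&\text{if }m=3,\\ \sqrt j&\text{if }m=4.\end{cases}
\]
Thus $j=0$ means that $x_D$ is conjugate to the origin. The number $\delta$ is the (truncated) distance to the cut locus, measured along the route as in~\cite{BJW}. By Lemma~\ref{lem:jacobi},
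\begin{equation}\label{eq:scales}
0\le\delta\le Cj,\qquad j\le C\kappa,\qquad \kappa^2\le Cj,\qquad \kappa\le C.
\end{equation}
The second order condition assumed in~\cite[(20)]{BDWnewton} implies, with a constant $\uB>0$,
\begin{equation}\label{eq:ssc}
T''(\xi^\star)[\tilde\xi,\tilde\xi]\ge\uB\,\|\tilde\xi_\tau\|_{L^2}^2
\qquad\text{for all }\tilde z=(\tilde L,\tilde\xi)\in\R\times W_0^{1,\infty}\text{ with }h'(z^\star)\tilde z=0.
\end{equation}
We use~\eqref{eq:ssc} only for comparison.

\subsection{Newton's Method}

Let $V$ be the space of triples $\chi=(L,\xi,\lambda)\in\R\times W^{1,\infty}\times L^\infty$ with $\xi(0)=0$. The right endpoint is free. We use the norms
\[
\|\chi\|_r=|L|+\|\xi_\tau\|_{L^r(0,1)}+\|\lambda\|_{L^r(0,1)},\qquad r\in\{1,2,\infty\}.
\]
Note that $\sup|\xi|\le\|\chi\|_1\le\|\chi\|_2\le\|\chi\|_\infty$. So $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are equivalent to the $Y^2$- and $Y^\infty$-norms of~\cite{BDWnewton}.

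Let $Y=\{\chi\in V:\xi(1)=x_D\}$, and let $F$ be the derivative of the restriction to $Y$ of the Lagrangian $\Lag(\chi)=T(\xi)+\int_0^1\lambda\,h(z)\,d\tau$. By~\eqref{eq:firstvar}, $\chi^\star=(L^\star,\xi^\star,0)$ is a zero of $F$. The Newton-KKT iteration is
\begin{equation}\label{eq:newton}
F'(\chi^k)[\chi^{k+1}-\chi^k]=-F(\chi^k),\qquad \chi^{k+1}\in Y.
\end{equation}

An $\eps$-optimal route may contain short pieces that point in any direction. Sampling removes them.

\begin{definition}\label{def:start}
Let $0<\eps\le1$, and let $\xi$ be an $\eps$-optimal route of length $L$. Its \emph{starting point} is $\chi^0=(L,\xi^0,0)\in Y$, where $\xi^0$ is the piecewise linear interpolant of $\xi$ at $\tau=0,\frac1N,\dots,1$ and $N=\lceil\eps^{-1/2}\rceil$.
\end{definition}

\section{Proof of Convergence}\label{sec:proof}

The KKT-operator $F'$ becomes singular as $j\to0$, but only in one direction. We therefore release the component of $\xi(1)$ that is normal to the optimal route. The remaining system is uniformly well posed, and the released condition is a scalar equation. This gives a domain of convergence whose shape depends explicitly on $j$. We then show that, for most destinations, this domain contains the starting points of all nearly optimal routes.

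\subsection{Neighboring Extremals}

Let $e^\star=\xi^\star_\tau(1)/L^\star$ and $n^\star=(e^\star)^\perp$. The function
\begin{equation}\label{eq:implicit}
(s,L)\mapsto(e^\star)^T(\gamma(\theta^\star+s,L)-x_D)
\end{equation}
vanishes at $(0,L^\star)$, and its $L$-derivative is at least $\frac12$ within distance $c$ of this point. Its zeros there form a graph $\hat L(s)$, defined for $|s|\le c$ and bounded in $C^{m-1}$. Put
\[
\hat\xi(s)=\gamma(\theta^\star+s,\hat L(s)\,\cdot\,),\qquad\hat\chi(s)=(\hat L(s),\hat\xi(s),0),\qquad\Phi=\hat\chi'(0)=(\hat L'(0),\phi,0).
\]
The curve $\hat\chi$ is bounded in $C^2$ with respect to $\|\cdot\|_\infty$, so
\begin{equation}\label{eq:curve}
\|\hat\chi(s)-\chi^\star-s\Phi\|_\infty\le Cs^2,\qquad\|\hat\chi'(s)-\Phi\|_\infty\le C|s|.
\end{equation}
With $e=\xi^\star_\tau/L^\star$ we have $\phi_\tau=\hat L'(0)\,e+L^\star(\alpha_\theta+\Gamma\hat L'(0)\tau)\,e^\perp$. The normal component is $C$-Lipschitz and equals $L^\star$ at $\tau=0$. Hence
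\begin{equation}\label{eq:I}
I_\Phi:=\int_0^1\big(|\phi_\tau|^2-\hat L'(0)^2\big)\,d\tau\ge c.
\end{equation}

The extremal $\hat\xi(s)$ ends at a point $x_D+\mu(s)n^\star$, where $\mu(0)=0$ and $\mu'(0)=j$. Let $q(s)$ be the value of $(n^\star)^Tf_p$ at its end. Both $\mu$ and $q$ are bounded in $C^{m-1}$. The next lemma is the only place where global optimality enters the local convergence proof.

\begin{lemma}\label{lem:miss}
If $j>0$, then $|\mu'(s)-j|\le Cj|s|/\kappa$ for $|s|\le c\kappa$.
\end{lemma}

\begin{proof}
If $m=3$, or if $j$ is bounded below by a constant, this follows from $|\mu''|\le C$. So let $m=4$ and $j\le c$.

In the notation of the proof of Lemma~\ref{lem:jacobi}, $\hat L'(0)=-U(L^\star)$. The final angle of $\hat\xi(s)$ therefore has derivative $\alpha_\theta-\Gamma U=J_\sigma$ at $s=0$, and $q'(0)=\omega J_\sigma(\theta^\star,L^\star)+O(j)$. Lemma~\ref{lem:jacobi}(i) gives $|q'(0)|\ge c$.

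By~\eqref{eq:firstvar}, $\frac d{ds}T(\hat\xi(s))=q(s)\mu'(s)$. The curve $\hat\xi(s)-\tau\mu(s)n^\star$ belongs to $X$, so it is not faster than $\xi^\star$. With \eqref{eq:semiconcave} and~\eqref{eq:firstvar} we get
\[
0\le T(\hat\xi(s))-T(\xi^\star)-q(s)\mu(s)+C\mu(s)^2=-\int_0^sq'\mu+C\mu(s)^2.
\]
Insert $\mu(s)=js+\frac12\mu''(0)s^2+O(|s|^3)$ and $q'(s)=q'(0)+O(|s|)$. The result is
\[
q'(0)\,\mu''(0)\,s^3\le C(js^2+s^4).
\]
Taking $s=\pm\sqrt j$ yields $|\mu''(0)|\le C\sqrt j$. Since $|\mu'''|\le C$, we obtain $|\mu''(s)|\le C\sqrt j=Cj/\kappa$ for $|s|\le\sqrt j$.
\end{proof}

\subsection{Invertibility of the KKT-Operator}

Let $\Pi$ subtract the mean over $(0,1)$ from a function. For $\chi\in V$ with $\|\chi-\chi^\star\|_\infty<\frac14$, define $G=(G_1,\dots,G_4)$ by
\begin{align*}
G_1(\chi)&=\Pi\Big[f_p(\xi,\xi_\tau)+2\lambda\xi_\tau-\int_0^\tau f_x(\xi,\xi_\tau)\Big],&
G_2(\chi)&=|\xi_\tau|^2-L^2,\\
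G_3(\chi)&=L\int_0^1\lambda\,d\tau,&
G_4(\chi)&=(e^\star)^T(\xi(1)-x_D).
\end{align*}
The values lie in $\Pi L^\infty((0,1),\R^2)\times L^\infty(0,1)\times\R^2$. On this space, $\|\cdot\|_r$ denotes the sum of the $L^r$-norms and the absolute values of the components. We have $G(\hat\chi(s))=0$. For test directions with $\tilde\xi\in W^{1,\infty}_0$,
\begin{equation}\label{eq:weak}
\Lag'(\chi)[\tilde L,\tilde\xi,\tilde\lambda]=\int_0^1\big(G_1(\chi)^T\tilde\xi_\tau+G_2(\chi)\tilde\lambda\big)\,d\tau-2G_3(\chi)\tilde L.
\end{equation}
Let $\nu(L,\xi,\lambda)=(n^\star)^T\xi(1)$, so that $|\nu(\cdot)|\le\|\cdot\|_1$. By~\eqref{eq:weak}, a point $\chi^+\in V$ results from a Newton step~\eqref{eq:newton} at $\chi\in Y$ if and only if
\begin{equation}\label{eq:step}
G'(\chi)[\chi^+-\chi]=-G(\chi),\qquad\nu(\chi^+-\chi^\star)=0.
\end{equation}
Admitting multipliers $\lambda^+\in L^2$, as in~\cite{BDWnewton}, adds no solutions, because the first component of~\eqref{eq:step} forces $\lambda^+$ to be bounded.

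The map $G$ consists of pointwise $C^2$ functions with bounded derivatives and of linear operators that are bounded in every $L^r$. It is thus $C^2$ with respect to $\|\cdot\|_\infty$, and H\"older's inequality gives
\begin{equation}\label{eq:G2}
\|G''(\chi)[y,\tilde y]\|_r\le C\|y\|_\infty\|\tilde y\|_r,\qquad\|G''(\chi)[y,y]\|_1\le C\|y\|_2^2.
\end{equation}

The following bound does not involve $j$, and it needs no condition on the heading.

\begin{lemma}\label{lem:inverse}
For $\|\chi-\chi^\star\|_\infty\le c$, the operator $G'(\chi)$ has a one-dimensional kernel. It has a linear right inverse $R(\chi)$, continuous in $\chi$, with $\|R(\chi)g\|_r\le C\|g\|_r$ for $r\in\{1,2,\infty\}$.
\end{lemma}

\begin{proof}
First let $\chi=\chi^\star$. For $y=(l,v,\lambda)$, the first two components of $G'(\chi^\star)y=g$ say that, for some $q_0\in\R^2$,
\begin{equation}\label{eq:volterra}
\begin{pmatrix}f_{pp}&2\xi^\star_\tau\\2(\xi^\star_\tau)^T&0\end{pmatrix}
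\begin{pmatrix}v_\tau\\ \lambda\end{pmatrix}
=\begin{pmatrix}g_1+q_0-f_{px}v+\int_0^\tau(f_{xx}v+f_{xp}v_\tau)\\ g_2+2L^\star l\end{pmatrix}.
\end{equation}
By~\eqref{eq:convex}, the inverse of the matrix is bounded by $C$. Since $v=\int_0^\tau v_\tau$, this is a linear Volterra equation for $(v_\tau,\lambda)$. For given $q_0$ and $l$ it has a unique solution, and Gronwall's inequality gives the pointwise bound
\begin{equation}\label{eq:pointwise}
|v_\tau|+|\lambda|\le C\big(|g_1|+|g_2|+\|g\|_1+|q_0|+|l|\big).
\end{equation}

For $g=0$, the solutions of~\eqref{eq:volterra} thus form a space of dimension at most three. We obtain three solutions by differentiating curves through $\chi^\star$ on which $G_1$ and $G_2$ vanish. The first is $\Phi$, which is nonzero by~\eqref{eq:I}. The second, $\Phi_1$, is the derivative of $L\mapsto(L,\gamma(\theta^\star,L\,\cdot),0)$. For the third, let $\lambda$ be a small constant, and let $\gamma^\lambda$ solve~\eqref{eq:ode} with $\omega$ replaced by $\omega+2\lambda L^\star$. Let $\Phi_2$ be the derivative of $\lambda\mapsto(L^\star,\gamma^\lambda(\theta^\star,L^\star\,\cdot),\lambda)$ at $0$.

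All three are bounded by $C$ in $\|\cdot\|_\infty$, and $(G_3',G_4')(\chi^\star)$ acts on them by
\[
\Phi\mapsto(0,0),\qquad\Phi_1\mapsto(0,1),\qquad\Phi_2\mapsto(L^\star,O(1)).
\]
So they form a basis, and $\ker G'(\chi^\star)=\R\Phi$. To define $R^\star g$, solve~\eqref{eq:volterra} with $q_0=0$ and $l=0$. Then add the multiples of $\Phi_2$ and $\Phi_1$ that produce $g_3$ and $g_4$. By~\eqref{eq:pointwise}, $\|R^\star g\|_r\le C\|g\|_r$.

For $\|\chi-\chi^\star\|_\infty\le c$, \eqref{eq:G2} gives $\|G'(\chi)R^\star g-g\|_r\le\frac12\|g\|_r$ for all three $r$. By the Neumann series, $R(\chi)=R^\star(G'(\chi)R^\star)^{-1}$ has the stated properties. The range of $R^\star$ has codimension one in $V$, and $G'(\chi)$ maps it bijectively onto the target space. Hence the kernel is one-dimensional.
\end{proof}

\subsection{Local Convergence of Newton's Method}

For $j>0$, we describe the domain of convergence by the norm
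\[
\tn y=\min_{s\in\R}\Big\{\frac{|s|}\kappa+\|y-s\Phi\|_*\Big\},\qquad\text{where}\quad\|y\|_*=\frac{\|y\|_2}j+\|y\|_\infty.
\]
By~\eqref{eq:scales},
\begin{equation}\label{eq:norms}
c\|y\|_\infty\le\tn y\le\|y\|_*\le C\|y\|_\infty/j.
\end{equation}

\begin{theorem}\label{th:local}
There is a constant $K$, depending only on $\oc$ and $M$, with the following property. Let $j>0$ and
\[
\mathcal D=\{\chi\in Y:\tn{\chi-\chi^\star}\le1/(2K)\}.
\]
For every $\chi^0\in\mathcal D$, the Newton iterates~\eqref{eq:newton} are uniquely defined, remain in $\mathcal D$, and satisfy
\begin{align}
\tn{\chi^{k+1}-\chi^\star}&\le K\,\tn{\chi^k-\chi^\star}^2,\label{eq:quadratic}\\
\|\chi^{k+1}-\chi^\star\|_r&\le\frac Cj\,\|\chi^k-\chi^\star\|_\infty\,\|\chi^k-\chi^\star\|_r,\qquad r\in\{1,2,\infty\}.\label{eq:quadratic-r}
\end{align}
In particular, $\|\chi^k-\chi^\star\|_\infty\le C2^{-2^k}$, and $\chi^\star$ is the only zero of $F$ in $\mathcal D$. The set $\mathcal D$ contains all $\chi\in Y$ with $\|\chi-\chi^\star\|_\infty\le cj$.
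\end{theorem}

\begin{proof}
Let $\chi\in Y$ with $\rho:=\tn{\chi-\chi^\star}\le c$. Then Lemma~\ref{lem:inverse} applies, by~\eqref{eq:norms}. Let $s$ attain the minimum in the definition of $\rho$, and put $y=\chi-\hat\chi(s)$. By \eqref{eq:curve}, \eqref{eq:norms}, and $\kappa^2\le Cj$,
\[
|s|\le\kappa\rho,\qquad\|y\|_*\le\rho+Cs^2/j\le C\rho.
\]
Define
\[
u=R(\chi)\big(G'(\chi)y-G(\chi)\big),\qquad b=R(\chi)\,G'(\chi)\hat\chi'(s).
\]
Since $G(\chi-y)=0$, Taylor's formula gives $G'(\chi)y-G(\chi)=\int_0^1(1-t)\,G''(\chi-ty)[y,y]\,dt$. Moreover, $G'(\chi-y)\hat\chi'(s)=0$. So \eqref{eq:G2} and Lemma~\ref{lem:inverse} yield
\begin{equation}\label{eq:ub}
\|u\|_*\le C\rho^2,\qquad|\nu(u)|\le C\|y\|_2^2\le Cj^2\rho^2,\qquad\|b\|_*\le C\rho,\qquad|\nu(b)|\le Cj\rho.
\end{equation}
By Lemma~\ref{lem:miss}, $\mu'(s)=j(1+O(\rho))$ and $\mu(s)=js(1+O(\rho))$. The vector $\Psi=\hat\chi'(s)-b$ lies in the kernel of $G'(\chi)$, and
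\[
\nu(\Psi)=\mu'(s)-\nu(b)=j(1+O(\rho))\ge j/2.
\]
Hence $\Psi$ spans this kernel. The solutions of the first equation in~\eqref{eq:step} are therefore exactly
\[
\chi^+=\hat\chi(s)+u+t\Psi,\qquad t\in\R.
\]
The second equation reads $\mu(s)+\nu(u)+t\nu(\Psi)=0$. Its unique solution is
\[
t=-s+O(\rho|s|+j\rho^2)=-s+O(\kappa\rho^2).
\]
Thus the Newton step is well defined, and $|t|\le C\kappa\rho$. Now write
\[
\chi^+-\chi^\star=(s+t)\Phi+\Big[\hat\chi(s)-\chi^\star-s\Phi+t(\hat\chi'(s)-\Phi)\Big]+u-tb.
\]
By~\eqref{eq:curve}, the bracket is $O(\kappa^2\rho^2)=O(j\rho^2)$ in $\|\cdot\|_\infty$, and hence $O(\rho^2)$ in $\|\cdot\|_*$. By~\eqref{eq:ub}, so is $u-tb$. Since $|s+t|/\kappa\le C\rho^2$, we conclude that $\tn{\chi^+-\chi^\star}\le C\rho^2$.

Choose $K$ larger than this constant, and so large that $\rho\le1/(2K)$ meets the smallness requirements above. Induction gives~\eqref{eq:quadratic} and $K\tn{\chi^k-\chi^\star}\le2^{-2^k}$. A zero of $F$ in $\mathcal D$ is a fixed point of the iteration, so it equals $\chi^\star$.

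For~\eqref{eq:quadratic-r}, put $g=G'(\chi)[\chi-\chi^\star]-G(\chi)$. By~\eqref{eq:G2}, $\|g\|_r\le C\|\chi-\chi^\star\|_\infty\|\chi-\chi^\star\|_r$. By~\eqref{eq:step},
\[
\chi^+-\chi^\star=R(\chi)g-\frac{\nu(R(\chi)g)}{\nu(\Psi)}\,\Psi,
\]
and this has norm at most $C\|g\|_r/j$. The remaining claims follow from~\eqref{eq:norms}.
\end{proof}

\begin{remark}\label{rem:saddle}
For $m=3$ the proof does not use optimality. The theorem then holds at every extremal in $X$ of length at most $2\oL$ with $J\ne0$ at its end. One takes $j=|J|$ and orients $n^\star$ such that $\mu'(0)=j$.
\end{remark}

\subsection{The Convergence Radius}

Part (i) of the next theorem shows that Theorem~\ref{th:local} applies whenever the second order condition of~\cite{BDWnewton} holds, on a ball of radius $c\min\{1,\uB\}$. Part~(ii) shows that the order $j$ of the radius cannot be improved in any instance with small $j$, however smooth the wind is. Instances with arbitrarily small $j>0$ appear in Appendix~\ref{app:lens}.

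\begin{theorem}\label{th:ball}
\begin{enumerate}
\item[(i)] If \eqref{eq:ssc} holds, then $j\ge c\min\{1,\uB\}$.
\item[(ii)] If $j\le c$, there is a $\chi\in Y$ with $\|\chi-\chi^\star\|_\infty\le Cj$ at which $F'(\chi)$ is not injective.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $j\le c$ in both parts. With $e=\xi^\star_\tau/L^\star$, put
\[
l=\int_0^1e^Tn^\star\,d\tau,\qquad u(\tau)=\tau n^\star+e(\tau)\int_0^\tau(l-e^Tn^\star).
\]
Then $u(0)=0$, $u(1)=n^\star$, and $e^Tu_\tau=l$. Since $\phi(1)=jn^\star$ and $e^T\phi_\tau=\hat L'(0)$, the direction
\[
\tilde z=(\tilde L,\tilde\xi)=(\hat L'(0),\phi)-j\,(l,u)
\]
satisfies $\tilde\xi\in W_0^{1,\infty}$ and $h'(z^\star)\tilde z=0$. Differentiating~\eqref{eq:firstvar} along $\hat\xi(s)$ gives
\begin{equation}\label{eq:green}
T''(\xi^\star)[\phi,v]=a\,q'(0)\qquad\text{if }v(0)=0\text{ and }v(1)=an^\star.
\end{equation}

(i) By~\eqref{eq:green}, $T''(\xi^\star)[\tilde\xi,\tilde\xi]=-jT''(\xi^\star)[u,\tilde\xi]\le Cj$. By~\eqref{eq:I}, $\|\tilde\xi_\tau\|_{L^2}\ge c$. Hence $\uB\le Cj$.

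(ii) For a small constant $\lambda$, let $\chi=(L^\star,\xi^\star,\lambda)$ and
\[
\Psi=(l_\Psi,\psi,\lambda_\Psi)=\Phi-R(\chi)G'(\chi)\Phi.
\]
Then $\Psi$ is continuous in $\lambda$, $G'(\chi)\Psi=0$, $\|\Psi-\Phi\|_\infty\le C|\lambda|$, and $\psi(1)=\nu(\Psi)n^\star$. If $\nu(\Psi)=0$, then $\Psi$ is a nonzero element of the kernel of $F'(\chi)$. For $j=0$ this happens at $\lambda=0$.

Let $j>0$. Differentiate~\eqref{eq:weak} in the direction $\Psi$ and test with $(\tilde z,0)$. The term containing $\lambda_\Psi$ drops out because $h'(z^\star)\tilde z=0$. With~\eqref{eq:green} we find
\begin{align*}
0&=T''(\xi^\star)[\psi,\tilde\xi]+2\lambda\int_0^1(\psi_\tau^T\tilde\xi_\tau-l_\Psi\tilde L)\,d\tau\\
&=q'(0)\,\nu(\Psi)+O(j)+2\lambda\big(I_\Phi+O(j+|\lambda|)\big).
\end{align*}
By~\eqref{eq:I}, $q'(0)\nu(\Psi)$ has opposite signs at $\lambda=\pm Cj$ if $C$ is large and $j$ is small. So $\nu(\Psi)$ vanishes in between.
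\end{proof}

\subsection{Location of Nearly Optimal Routes}

An $\eps$-optimal route can be much farther than $\sqrt\eps$ from the minimizer. The next lemma shows that this happens only along the curve $\hat\chi$, which is the direction in which $\mathcal D$ is elongated. The route is not assumed to lie in any neighborhood of $\xi^\star$.

\begin{lemma}\label{lem:locate}
Let $\delta>0$ and $0\le\eps\le c\delta$. For every $\eps$-optimal route $\xi$ of length $L$ there is an $s$ with
\[
|s|\le C\sqrt{\eps/\delta},\qquad\|(L,\xi,0)-\hat\chi(s)\|_2\le C\sqrt\eps.
\]
In particular, the global minimizer is unique.
\end{lemma}

\begin{proof}
Put $\eta=\sqrt{\eps/\delta}$, so that $\sqrt\eps\le C\eta$. Parametrize $\xi$ by arc length and append $\gamma(\theta^\star,\cdot)|_{[L^\star,L^\star+\delta]}$. By the definition of $\delta$, the resulting curve $x$ satisfies $T(x)\le d(x(L+\delta))+C\eps$. Lemma~\ref{lem:shadow} provides a $\theta$ with
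\begin{equation}\label{eq:close}
\sup_{[0,L+\delta]}|x-\gamma(\theta,\cdot)|+\|x_\sigma-\gamma_\sigma(\theta,\cdot)\|_{L^2(0,L+\delta)}\le C\sqrt\eps.
\end{equation}
The appended arc has length $\delta$. So at some point of it, the positions and directions of $x$ and $\gamma(\theta,\cdot)$ differ by at most $C\eta$. Solving~\eqref{eq:ode} backwards from there shows that
\begin{equation}\label{eq:back}
\sigma\mapsto\gamma(\theta,L-\sigma)\quad\text{and}\quad\sigma\mapsto\gamma(\theta^\star,L^\star-\sigma)\quad\text{are $C\eta$-close in }C^1([0,2\oL]).
\end{equation}

Compare the arcs $\gamma(\theta,\cdot)|_{[0,L]}$ and $\gamma(\theta^\star,\cdot)|_{[0,L^\star]}$. Their flight times differ by at most $C\sqrt\eps$, by~\eqref{eq:close} and $\eps$-optimality. The flight times of their final parts of length $\min\{L,L^\star\}$ differ by at most $C\eta$, by~\eqref{eq:back}. The remaining part of the longer arc thus takes time at most $C\eta$, and so $|L-L^\star|\le C\eta$. Evaluating~\eqref{eq:back} at $\sigma=L^\star$ now gives $|e(\theta)-e(\theta^\star)|\le C\eta$. We may therefore write $\theta=\theta^\star+s$ with $|s|\le C\eta$.

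By~\eqref{eq:close}, the function~\eqref{eq:implicit} is $O(\sqrt\eps)$ at $(s,L)$. Since $\eta$ is small, its $L$-derivative is at least $\frac12$ between $L$ and $\hat L(s)$. Hence $|L-\hat L(s)|\le C\sqrt\eps$. Rescaling~\eqref{eq:close} from $[0,L]$ to $[0,1]$ proves the estimate. Uniqueness is the case $\eps=0$.
\end{proof}

\begin{theorem}\label{th:start}
There is a constant $c_1>0$, depending only on $\oc$ and $M$, such that if
\[
0<\eps\le c_1\delta\kappa^2,
\]
then the global minimizer is unique and the starting point of every $\eps$-optimal route lies in $\mathcal D$.
\end{theorem}

\begin{proof}
By~\eqref{eq:scales}, $\eps\le Cc_1\min\{1,\delta,j^2\}$. So Lemma~\ref{lem:locate} applies for small $c_1$. It gives uniqueness and an $s$ with $|s|\le C\sqrt{c_1}\,\kappa$.

Let $P_N$ replace a function by its averages over the $N$ intervals of Definition~\ref{def:start}. Then $\xi^0_\tau=P_N\xi_\tau$, and
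\[
\xi^0_\tau-\hat\xi(s)_\tau=P_N\big(\xi_\tau-\hat\xi(s)_\tau\big)+(P_N-I)\,\hat\xi(s)_\tau.
\]
The operator $P_N$ has norm $1$ on $L^2$ and norm $\sqrt N$ from $L^2$ to $L^\infty$. The last term is bounded by $C/N$, since $\hat\xi(s)_\tau$ is $C$-Lipschitz. Therefore
\[
\|\chi^0-\hat\chi(s)\|_2\le C\sqrt\eps,\qquad\|\chi^0-\hat\chi(s)\|_\infty\le C\eps^{1/4}.
\]
With \eqref{eq:curve}, \eqref{eq:norms}, and $\kappa^2\le Cj$, we obtain
\[
\tn{\chi^0-\chi^\star}\le\frac{|s|}\kappa+C\Big(\frac{s^2}j+\frac{\sqrt\eps}j+\eps^{1/4}\Big)\le Cc_1^{1/4}.
\]
This is at most $1/(2K)$ for small $c_1$.
\end{proof}

\subsection{Convergence from Nearly Optimal Routes}

It remains to measure the set of destinations at which $\delta\kappa^2$ is small. Here it helps that $j$ is also the area element of the fan of extremals.

\begin{theorem}\label{th:main}
Let $m\in\{3,4\}$, $w\in\W^m$, and $0<\eps\le1$. There is a set $E_\eps\subset A$ with
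\[
\operatorname{area}(E_\eps)\le\begin{cases}C\eps^{2/3}&\text{if }m=3,\\ C\eps&\text{if }m=4,\end{cases}
\]
such that the following holds for every destination $x_D\in A\setminus E_\eps$. Problem~\eqref{eq:problem} has a unique global minimizer. From the starting point of any $\eps$-optimal route, the Newton-KKT iterates are well defined and converge to it quadratically, in the sense of \eqref{eq:quadratic} and~\eqref{eq:quadratic-r}. Moreover,
\[
\|\chi^k-\chi^\star\|_\infty\le C\,2^{-2^k}\qquad\text{for all }k\ge0.
\]
The constant $C$ depends only on $\oc$ and $M$.
\end{theorem}

\begin{proof}
Consider the Borel set
\[
B=\Big\{(\theta,\sigma):0\le\theta<2\pi,\ \tfrac12\le\sigma\le S(\theta),\ c_1\,(S(\theta)-\sigma)\,J(\theta,\sigma)^{2/(m-2)}<\eps\Big\},
\]
and put $E_\eps=A\cap\gamma(B)$. If $x_D\in A\setminus E_\eps$, then any global minimizer has $(\theta^\star,L^\star)\notin B$. This means $\eps\le c_1\delta\kappa^2$, so Theorems \ref{th:start} and~\ref{th:local} apply.

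By the area formula,
\[
\operatorname{area}(E_\eps)\le\int_0^{2\pi}\int_{B(\theta)}J(\theta,\sigma)\,d\sigma\,d\theta,\qquad B(\theta)=\{\sigma:(\theta,\sigma)\in B\}.
\]
Fix $\theta$ and $\sigma\in B(\theta)$, and abbreviate $S=S(\theta)$. Lemma~\ref{lem:jacobi}(iii) gives
\[
\int_\sigma^SJ(\sigma')\,d\sigma'\le C(S-\sigma)J(\sigma)\qquad\text{and}\qquad S-\sigma\le CJ(\sigma).
\]
For $m=4$, we have $(S-\sigma)J(\sigma)\le C\eps$ by the definition of $B$. For $m=3$, the second inequality yields
\[
(S-\sigma)J(\sigma)\le C\big((S-\sigma)J(\sigma)^2\big)^{2/3}\le C\eps^{2/3}.
\]
Letting $\sigma$ tend to $\inf B(\theta)$ within $B(\theta)$ bounds the inner integral by $C\eps$ and $C\eps^{2/3}$, respectively.
\end{proof}

The sets $E_\eps$ decrease to a null set as $\eps\to0$. The rescaled fields $w(2^{-i}\,\cdot)$, $i\ge0$, also belong to $\W^m$. Summing over the annuli $2^{-i}A$ therefore gives the same area bounds for the whole unit disc.

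We apply the theorem to the locally dense graphs of~\cite{BDW21,BDWerror}. Suppose that every point of the disc $|x|\le\oL$ is within distance $\ell^2$ of a vertex. Add $0$ and $x_D$ as vertices. Join any two vertices at distance at most $\ell+2\ell^2$ by straight arcs in both directions, weighted by their flight times.

\begin{corollary}\label{cor:graph}
There is a constant $C_0$ such that, for $\ell\le c$, every shortest path from $0$ to $x_D$ in this graph is $\eps$-optimal with $\eps=C_0\ell^2$. Newton's method converges quadratically from its starting point to the global minimizer, for all $x_D\in A$ outside a set of area $C\ell^2$ if $m=4$, and of area $C\ell^{4/3}$ if $m=3$.
\end{corollary}

\begin{proof}
We use the rounding construction of~\cite{BDWerror}. Let $n=\lceil L^\star/\ell\rceil$, and replace each point $\xi^\star(i/n)$, $0<i<n$, by a vertex within distance $\ell^2$. The piecewise linear interpolant $\xi\in X$ follows arcs of the graph, and $\|\xi_\tau-\xi^\star_\tau\|_{L^\infty}\le C/n+2n\ell^2\le C\ell$. By \eqref{eq:semiconcave} and~\eqref{eq:firstvar}, $T(\xi)\le d(x_D)+C\ell^2$. Since $d(x_D)\ge\frac14$, the first claim follows. Theorem~\ref{th:main} gives the second.
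\end{proof}

The exceptional sets cannot be made smaller. Call $x_D\in A$ \emph{$\eps$-deceptive} if, from the starting point of some $\eps$-optimal route, Newton's method converges to an extremal that is not globally optimal.

\begin{theorem}\label{th:sharp}
There are $\oc<1$, $M$, and $c>0$ with the following properties.
\begin{enumerate}
\item[(i)] There is a $C^\infty$ field $w\in\W^4$ such that, for all small $\eps>0$, the $\eps$-deceptive destinations contain a set of area $c\eps$.
\item[(ii)] For every small $\eps>0$ there is a field $w\in\W^3$ for which they contain a set of area $c\eps^{2/3}$.
\end{enumerate}
\end{theorem}

The proof is given in the appendix.

\section{Conclusion}

The Newton-KKT method for the free flight problem converges quadratically near every nonconjugate global minimizer, for any wind slower than the aircraft and without assumptions on the iterates or the heading. For $C^4$ winds and all destinations outside a set of area $O(\eps)$, a relative excess flight time of $\eps$ is all that the first stage has to deliver. This bound is sharp, and so is the bound $O(\eps^{2/3})$ under $C^3$ bounds on the wind.

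Our constants depend only on the wind bounds, but we have not computed their numerical values. As in~\cite{BDWnewton}, the analysis concerns the iteration in function space and does not cover its discretization.

\appendix
\section{Supplementary Material}

We prove Theorem~\ref{th:sharp}. Constants may now depend on the fixed functions chosen in the constructions.

If an $\eps$-optimal route $\xi$ is itself an extremal, its starting point is within $C\sqrt\eps$ of $(L,\xi,0)$ in $\|\cdot\|_\infty$. Remark~\ref{rem:saddle} therefore gives a constant $C_1$ with the following property.
\begin{quote}
$(\ast)$ If $x_D$ is reached by an extremal that is $\eps$-optimal but not optimal, and $|J|\ge C_1\sqrt\eps$ at its end, then $x_D$ is $\eps$-deceptive.
\end{quote}

\subsection{Two Routes Around a Headwind}

Let $w=(-W,0)^T$, where $W$ is smooth, even in $x_2$, and takes values in $[0,\frac12]$. Let $W=\frac12$ on $[\frac18,\frac38]\times\{0\}$, and let $W=0$ at distance at least $\frac1{100}$ from this segment.

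For $\frac12<x_1<1$, the straight route to $(x_1,0)$ takes time at least $x_1+\frac14$, while a detour through still air takes time $x_1+\frac1{50}$. An extremal that is tangent to the $x_1$-axis coincides with its mirror image and hence is straight. So all optimal routes to $(x_1,0)$ arrive transversally to the axis.

On the one-dimensional manifold $\{(\theta,\sigma):\gamma_2=0,\ \partial_\sigma\gamma_2\ne0\}$, the critical points of the first coordinate $\gamma_1$ are the zeros of $J$. By Sard's theorem, there is an $\bar x=(\bar x_1,0)$ with $\frac12<\bar x_1<1$ such that $J\ne0$ at the end of every optimal route to $\bar x$. The parameters $(\theta,L)$ of these routes form a compact and discrete set, so there are finitely many. By the inverse function theorem, each extends to a smooth family of extremals with endpoints $x$ in a small disc around $\bar x$, with $|J|\ge c$. Let $u_i(x)$ be their flight times.

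By compactness, $d=\min_iu_i$ if the disc is small enough. By~\eqref{eq:firstvar}, $\nabla u_i$ is the unit direction of arrival, so we may also assume $\partial u_i/\partial x_2\ne0$ on the disc. Reflection in the axis permutes the families.

Take $x$ in the disc with $x_2\ne0$, and choose $i$ with $u_i(x)=d(x)$. The mirror family reaches $x$ in time $u_i(x_1,-x_2)$. This differs from $u_i(x)$ and is at least $d(x)$. Hence
\[
0<u_i(x_1,-x_2)-d(x)\le2|x_2|.
\]
For small $\eps$, $(\ast)$ shows that all points of the disc with $0<|x_2|\le\eps/8$ are $\eps$-deceptive. This proves Theorem~\ref{th:sharp}(i).\qed

\subsection{A Rippled Lens}\label{app:lens}

\paragraph{Step 1: a wind that focuses optimal routes.}
Let $P=(\frac34,0)$. Let $\zeta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Put
\[
u(x)=(1-\zeta(x_1))\,|x|+\zeta(x_1)\,\big(\tfrac34-|x-P|\big)\le|x|.
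\]
Outside the strip $\frac14<x_1<\frac12$ we have $|\nabla u|=1$, except at $0$ and $P$. On the open segment between these points, $\nabla u=(1,0)^T$.

Choose a smooth $\psi$ with $\psi(t)=0$ for $t\le\frac23$, $\psi(t)=(1-t)/t^2$ for $t\ge\frac34$, and $0\le\psi(t)\le(1-t)/t^2$ in between. Let $w^0$ be $\psi(|\nabla u|)\nabla u$, multiplied by a cutoff function that equals $1$ for $|x|\le3$. Then $w^0$ is smooth, has compact support in the closed strip, and satisfies $|w^0|<1$. Superscripts indicate the wind field to which a quantity belongs.

For $|x|\le3$, $t=|\nabla u|$, and any unit vector $a$, we have $\nabla u^T(w^0+a)\le\psi(t)t^2+t\le1$. This means $\nabla u^Tp\le f^0(x,p)$. If $t\ge\frac34$, equality holds for $p=\nabla u$. Routes that leave the disc $|x|\le3$ take time at least $\frac32$. Hence $d^0\ge u$ on the unit disc.

For small $\theta_0$, the gradient lines of $u$ that leave $0$ at angles $|\theta|\le\theta_0$ cross the strip near the axis and then run straight to $P$. Their flight time equals $u$. So they are optimal and coincide with $\gamma^0(\theta,\cdot)$. Since they all meet in $P$, we have $J^0(0,\frac34)=0$. In particular, destinations on the axis just before $P$ have arbitrarily small $j>0$. In still air $\Gamma=0$, so Lemma~\ref{lem:jacobi}(i) gives $\alpha^0_\theta(0,\frac34)=J^0_\sigma(0,\frac34)\ne0$.

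\paragraph{Step 2: the ripple.}
Let $b\ge0$ be smooth, with compact support in $\{\frac18<|x|<\frac14,\ x_1>0\}$, and not identically zero on the axis. With the polar angle $\vartheta$ of $x$, put
\[
w^\eta(x)=w^0(x)+\eta^3\cos(\vartheta/\eta)\,b(x)\,x/|x|.
\]
For small $\eta>0$, these fields lie in $\W^3$ with fixed $\oc$ and $M$.

For small $w$, the expansion $f=|p|-w^Tp+O(|w|^2|p|)$ gives $\Gamma=\operatorname{curl}w+O(|w||w_x|)$. Since $w^0$ vanishes near the support of $b$,
\[
\Gamma^\eta=\Gamma^0+\eta^2\sin(\vartheta/\eta)\,b(x)/|x|+O(\eta^3).
\]
For $|\theta|\le\theta_0$ and $0\le\sigma\le1$, Gronwall's inequality first shows that the extremals change by $O(\eta^2)$. Where they meet the support of $b$, we therefore have $\sin(\vartheta/\eta)=\sin(\theta/\eta)+O(\eta)$. A second application gives
\begin{equation}\label{eq:ripple}
(\gamma^\eta,\alpha^\eta)=(\gamma^0,\alpha^0)+\eta^2\sin(\theta/\eta)\,Z(\theta,\sigma)+O(\eta^3).
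\end{equation}
Here $Z$ is smooth and independent of $\eta$. It solves the linearization of~\eqref{eq:ode} for $w^0$, with zero initial value and the source term $b(\gamma^0)/|\gamma^0|$ in the equation for $\alpha$.

Let $\tilde J$ be the normal component of the position part of $Z(0,\cdot)$. It solves~\eqref{eq:jacobi} with the same source term. On $[0,\frac14]$ we have $J^0=\sigma$, and the Wronskian $J^0\tilde J_\sigma-J^0_\sigma\tilde J$ has derivative $b$. So the Wronskian is positive at $\sigma=\frac14$. From there on both functions solve~\eqref{eq:jacobi}, so it remains positive. As $J^0(0,\frac34)=0$, it follows that $\tilde J(\frac34)\ne0$.

\paragraph{Step 3: extremals that are not optimal.}
In the half-plane $x_1>\frac12$ the extremals are straight lines. Put $a^\eta(\theta)=\alpha^\eta(\theta,\frac34)$, and let
\[
\mu(\theta;x)=\big(e(a^\eta(\theta))^\perp\big)^T\big(\gamma^\eta(\theta,\tfrac34)-x\big)
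\]
be the signed distance by which such a line misses $x$. For $w^0$ all these lines pass through $P$. So \eqref{eq:ripple} gives
\[
\mu(\theta;P)=\eta^2\sin(\theta/\eta)H(\theta)+O(\eta^3),
\]
with a smooth function $H$ and $H(0)=\tilde J(\frac34)$. We decrease $\theta_0$ such that $|H|\ge c$ and $|(a^0)'|\ge c$. The remainder has a bounded second derivative, because $w^\eta\in\W^3$. By interpolation, its first derivative is $O(\eta^{3/2})$.

For a small constant $\beta>0$, consider the destinations
\[
x=P-t\,e(a^0(\bar\theta)),\qquad|\bar\theta|\le\theta_0/2,\quad\beta\eta\le t\le2\beta\eta.
\]
They lie in $A$ and cover an area of at least $c\beta^2\eta^2$. For each of them,
\[
\mu(\theta;x)=\mu(\theta;P)+t\sin\big(a^0(\bar\theta)-a^\eta(\theta)\big).
\]
Hence the function $y\mapsto\eta^{-2}\mu(\bar\theta+\eta y;x)$ differs from $H(\bar\theta)\sin(y+\bar\theta/\eta)$ by $O(\beta+\sqrt\eta)$ in $C^1([-10,10])$. Fix $\beta$ small enough. Then, for all small $\eta$, there is a $\theta$ with $\mu(\theta;x)=0$ and $\mu_\theta(\theta;x)\le-c\eta$.

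The first property means that $\gamma^\eta(\theta,L)=x$ for some $L$ near $\frac34$. The definition of $\mu$ is unchanged if $\frac34$ is replaced by $L$. Therefore $J^\eta(\theta,L)=\mu_\theta(\theta;x)\le-c\eta$. By Lemma~\ref{lem:jacobi}(ii), the extremal $\xi=\gamma^\eta(\theta,L\,\cdot)$ is not optimal.

\paragraph{Step 4: they are nearly optimal.}
By~\eqref{eq:ripple}, $\xi$ is $O(\eta^2)$-close in $C^1$ to $\bar\xi=\gamma^0(\theta,L\,\cdot)$. In particular, $\bar x=\bar\xi(1)$ lies before $P$. So $T^0(\bar\xi)=u(\bar x)$, and $f^0_p=\nabla u(\bar x)$ at the end of $\bar\xi$. On the segment from $\bar x$ to $x$ we have $|u_{xx}|\le C/\eta$. With \eqref{eq:semiconcave} and~\eqref{eq:firstvar},
\[
T^0(\xi)\le u(\bar x)+\nabla u(\bar x)^T(x-\bar x)+C\eta^4\le u(x)+C\eta^3\le d^0(x)+C\eta^3.
\]
Since $f^\eta=(1+O(\eta^3))f^0$, the route $\xi$ is $C_2\eta^3$-optimal for $w^\eta$, with a constant $C_2$.

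Given a small $\eps$, choose $\eta$ by $\eps=C_2\eta^3$. Then $|J^\eta(\theta,L)|\ge c\eta\ge C_1\sqrt\eps$. By $(\ast)$, all destinations of Step~3 are $\eps$-deceptive, and they cover an area of at least $c\eps^{2/3}$. This proves Theorem~\ref{th:sharp}(ii).\qed

\end{document}
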